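# Lifting Locally Biconnected Graphs to Expanders: The Cost of Removing Oversquashing with Bounded-Degree Cell Complexes

Claude

*Autonomous unpublished manuscript*

## Abstract

Lifting a graph to a cell complex is often expected to relieve oversquashing. We determine how much a lift can achieve if it keeps the graph as its 1-skeleton and has boundedly many incidences per cell. Oversquashing is measured by the spectral gap of the Hasse diagram.

Let $G$ be a connected bounded-degree graph with $n$ nodes and gap $\lambda$, in which any two adjacent edges lie on a short cycle. Up to constant factors, the best gap in dimension $d$ is $\min\{1,2^{\Theta(d)}\lambda\}$. Thus clique lifts and lifts by short rings gain only a constant, while dimension of order $\log(1/\lambda)$ is necessary and sufficient to obtain an expander. For $2\le s\le n$, we also construct lifts with $O(sn)$ cells and gap $\Omega((\log s/\log n)^2)$, which is optimal on grids.

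Our lifts are regular cell complexes that collapse onto a ring lift. They are neither polytopal nor canonical. After adding two-hop edges, the results apply to every connected bounded-degree graph.

## 1 Introduction

Topological deep learning (TDL) runs message passing on simplicial and cell complexes. When the data are graphs, the complex comes from a *lift*, which attaches higher-dimensional cells to the input (Bodnar et al., 2021; Rieck, 2026). One motivation for lifting is that the new cells should help distant nodes communicate. Establishing advantages of this kind is among the open directions listed by Papamarkou et al. (2024).

Such communication is limited by oversquashing, which occurs when many signals must cross a narrow part of the graph (Alon & Yahav, 2021). A standard measure of this effect is the spectral gap, and rewiring methods raise the gap by changing the edges (Deac et al., 2022; Karhadkar et al., 2023). A lift leaves the edges alone. Taha et al. (2025) extended the analysis of oversquashing to complexes through their *influence graph*. They observed that lifting appears to widen bottlenecks, but also adds many entities, which may cancel the benefit. They left a direct comparison between a graph and its lifts open.

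In this paper, we make that comparison for lifts of bounded degree. We show that on locally biconnected graphs, such as grids and meshes, lifting alone can produce an expander, and we find the dimension and size that this takes.

**Contributions.** The constructions below concern connected, locally biconnected graphs of bounded degree. All lifts have bounded degree.

- **Dimension:** On every such graph, the best attainable gap grows exponentially with the dimension until it reaches a constant. Faster than exponential growth is impossible on any graph (Theorem 3.1).
- **Size:** There are lifts of linear size with gap $\Omega(1/\log^2n)$, and lifts of size $O(n^{1+\varepsilon})$ with gap $\Omega(\varepsilon^2)$. The whole trade-off is sharp on grids (Theorem 3.2).
- **Construction:** We realize iterated graph operations inside a regular cell complex, spending one dimension per iteration and preserving the 1-skeleton and the homotopy type (Proposition 4.4).

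**Related Work.** Appendix A discusses earlier work and the sources of the tools that we use.

Section 2 fixes the setting, Section 3 states the results, Section 4 describes the construction, and Section 5 discusses limitations. All proofs are in Appendix B.

## 2 The Hasse Diagram Governs the Influence Graph

### 2.1 Cell Lifts and Message Passing

Throughout, $G=(V,E)$ is a connected simple graph with $n\ge3$ nodes. Logarithms are in base 2.

**Definition 2.1 (Cell Lift).** A *lift* of $G$ is a finite regular CW complex $X$ whose 1-skeleton is $G$. We write $\sigma\prec\tau$ if $\sigma$ is a facet of $\tau$. The *Hasse diagram* is the undirected graph on the cells with these pairs as edges. The *degree* of $X$ is the maximum degree of this graph, and $|X|$ is the number of cells.

These are the complexes produced by the skeleton-preserving liftings of Bodnar et al. (2021). Bounding the degree keeps the cost of a layer proportional to $|X|$. It also excludes hubs: filling a long cycle with one disc gives a large gap, but only by connecting every edge to a single feature vector.

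**Definition 2.2 (Spectral Gap).** For a multigraph $\Gamma$ and a real function $f$ on its vertices, let
$$\mathcal E_\Gamma(f)=\sum_{xy\in E(\Gamma)}(f(x)-f(y))^2,\qquad \operatorname{Var}(f)=\min_{c\in\mathbb R}\sum_x(f(x)-c)^2 .$$
The *gap* $\lambda(\Gamma)$ is the minimum of $\mathcal E_\Gamma(f)/\operatorname{Var}(f)$ over nonconstant $f$. For a lift, $\mathcal E_X$ and $\lambda(X)$ refer to the Hasse diagram.

Messages on $X$ travel along four relations. The boundary and co-boundary relations consist of incident pairs. The lower and upper relations consist of triples $(\sigma,\tau,\delta)$ in which $\delta$ is a common facet or a common cofacet of $\sigma\ne\tau$. With unit shift operators, the influence matrix $\tilde{\mathbf A}_{\sigma,\tau}$ of Taha et al. (2025) counts the tuples that start with $\sigma$ and contain $\tau$ in a later position.

**Lemma 2.3.** *If $X$ has degree at most $D$, then*
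$$\mathcal E_X(f)\le\tfrac12\sum_{\sigma,\tau}\tilde{\mathbf A}_{\sigma,\tau}(f(\sigma)-f(\tau))^2\le5D\,\mathcal E_X(f).$$

### 2.2 Locally Biconnected Graphs

**Assumption 1 (Bounded Degree and Local Biconnectivity).** *The graph $G$ has maximum degree at most $\Delta$, and any two edges with a common endpoint lie on a cycle of length at most $r$.*

Square grids satisfy this with $r=6$. Triangulated manifolds of dimension at least two and node degree at most $\Delta$ satisfy it with $r=\Delta+1$, since their vertex links are connected. Unless stated otherwise, constants and the symbols $O(\cdot)$, $\lesssim$, $\asymp$ depend only on $\Delta$ and $r$.

**Remark 2.4.** Some assumption on short cycles is needed. Let $F$ be the set of edges leaving a nonempty set $A$ of at most $n/2$ nodes. If no edge of $F$ lies on a cycle of length at most $D$, then every lift of degree at most $D$ has $\lambda(X)\le2|F|/|A|$, in any dimension.

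**Remark 2.5.** For any $G$ of maximum degree $\Delta$, let $G^2$ join all pairs at distance at most two. Then $G^2$ satisfies Assumption 1 with parameters $\Delta^2$ and $5$, and $\lambda(G^2)\asymp\lambda(G)$. Our results therefore apply to all bounded-degree graphs after this local modification.

Put
$$w=4(r+1),\qquad \ell=16wr.$$
A *ring* is a cycle of length at most $\ell$. It is *short* if its length is at most $\ell/2$. The *ring lift* $X_{\rm ring}$ attaches one 2-cell to each ring.

> **Takeaway Message 1.** For lifts of bounded degree, the gap of the symmetrized influence graph equals that of the Hasse diagram up to a constant factor.

## 3 Oversquashing in Cell Lifts

### 3.1 The Impact of Dimension

**Theorem 3.1 (Impact of Dimension).**

*(a) Every lift $X$ of $G$ with degree at most $D$ and dimension at most $d$ satisfies*
$$\lambda(X)\le D^{2d}\lambda(G).$$

*(b) There are $D_0,c>0$, depending only on $\Delta$ and $r$, with the following property. If $G$ satisfies Assumption 1 and $d\ge2$, then $G$ has a lift $X$ of degree at most $D_0$ and dimension at most $d$ that collapses onto $X_{\rm ring}$ and satisfies*
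$$\lambda(X)\ge c\min\{1,\,2^{cd}\lambda(G)\}.$$

Part (a) is elementary. It shows that on bounded-degree graphs, clique lifts and lifts by rings of bounded length improve the gap by at most a constant factor. Part (b), our main construction, shows that the exponential dependence on $d$ is attained on every graph satisfying Assumption 1. In particular, as $\lambda(G)\to0$, the least dimension of a lift with degree at most $D_0$ and gap at least $c$ is $\Theta(\log(1/\lambda(G)))$.

### 3.2 The Impact of Size

The expanders in Theorem 3.1 have at most $n\lambda(G)^{-O(1)}$ cells when $\lambda(G)$ is small. In dimension $O(\log n)$, we can control the size precisely.

**Theorem 3.2 (Impact of Size).** *Let $2\le s\le n$.*

*(a) Under Assumption 1, $G$ has a lift $X$ of degree $O(1)$ and dimension at most $\log n+4$ that collapses onto $X_{\rm ring}$ and satisfies*
$$|X|\lesssim sn,\qquad \lambda(X)\gtrsim\left(\frac{\log s}{\log n}\right)^2 .$$

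*(b) Let $\eta>0$. Suppose that $G$ has two node sets, each of size at least $\eta n$, at distance at least $n^\eta$. Then every lift with degree at most $D$ and $|X|\le sn$, of any dimension, satisfies*
$$\lambda(X)\le C(D,\eta)\left(\frac{\log s}{\log n}\right)^2 .$$

For example, the $\sqrt n\times\sqrt n$ grid has gap of order $1/n$. Among its bounded-degree lifts of linear size, the best gap has order $1/\log^2n$. A constant gap requires $n^{1+\Omega(1)}$ cells, and $O(n^{1+\varepsilon})$ cells suffice for every fixed $\varepsilon>0$. By Theorem 3.1(a), all of these lifts need dimension $\Omega(\log n)$.

### 3.3 Sensitivity Analysis

Let $L$ be the Laplacian of the Hasse diagram of a lift of degree $D$. The *diffusion network* $h^{(t+1)}=(I-L/2D)h^{(t)}$ is a relational message passing model of width one with shared weights. Each cell adds to its feature the messages $(h_\tau-h_\sigma)/2D$ from its facets and cofacets.

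**Corollary 3.3.** *Under Assumption 1, there is a bounded-degree lift with $O(n)$ cells on which the diffusion network satisfies*
$$\partial h_u^{(t)}/\partial h_v^{(0)}\gtrsim1/n\qquad\text{for all }u,v\in V\text{ and }t\ge C\log^3n.$$
*On a lift of degree at most $D$ and dimension at most $d$, this Jacobian vanishes for every network using the four relations whenever $t<\operatorname{dist}_G(u,v)/(2D^{d-1})$.*

> **Takeaway Message 2.** On locally biconnected graphs of bounded degree, a bounded-degree lift can remove spectral bottlenecks without adding an edge. The dimension must grow like $\log(1/\lambda(G))$.

## 4 Building Lifts from Towers of Graphs

In this section, $G$ satisfies Assumption 1 and $n>\ell$. We will represent a graph by cells in two consecutive dimensions, the lower ones for its vertices and the higher ones for its edges. Going up one dimension lets us duplicate vertices and replace short paths by edges. The main constraint is regularity: every closed cell must be an embedded ball, although no node or edge of $G$ may be duplicated.

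### 4.1 Ladders

**Definition 4.1 (Ring Graph and Ladder).** The *ring graph* $\Gamma_{-1}$ has the rings as vertices. Two rings are adjacent if their intersection is a path with at least one edge. A *ladder* is a path in $\Gamma_{-1}$ whose nonconsecutive rings are node-disjoint.

Call a path $x_0,\dots,x_L$ in $G$ *tight* if $\operatorname{dist}_G(x_i,x_j)\le r+1$ implies $|i-j|\le w$. Geodesics are tight.

**Lemma 4.2 (Existence of Ladders).**

*(a) Two short rings at distance at most $\delta$ in $G$ are joined in $\Gamma_{-1}$ by a walk of positive length $O(\delta+1)$.*

*(b) A tight path can be cut into consecutive nonempty blocks $B_1,\dots,B_m$ of $O(1)$ nodes such that some ladder $C_1,\dots,C_m$ of short rings has $\operatorname{dist}_G(B_p,C_p)=O(1)$ for all $p$.*

*(c) For every walk $W$ of length at most $t$, some tight path with the same ends has length at most $t$ and stays within distance $w\log(t+1)$ of $W$.*

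### 4.2 Towers and Capping

**Definition 4.3 (Tower).** A *$b$-tower* is a sequence of simple graphs $\Gamma_0,\dots,\Gamma_k$ of degree at most $b$, with $\Gamma_k$ connected and $|\Gamma_k|\ge2$, together with the following data.

- **(T1)** For $0\le j\le k$, there is a map $\varphi\colon V(\Gamma_j)\to V(\Gamma_{j-1})$ with fibers of size at most $b$. Each edge $e=xy$ of $\Gamma_j$ has a walk $\varphi(e)$ from $\varphi(x)$ to $\varphi(y)$ of length between $1$ and $b$.
- **(T2)** Iterating $\varphi$ assigns a ring to every vertex and a walk in $\Gamma_{-1}$ to every edge. This walk, the *trace* of the edge, is a ladder.
- **(T3)** Every node of $G$ is within distance $b$ of the ring of a vertex of $\Gamma_0$. For $0\le j<k$, there is a map $\psi\colon V(\Gamma_j)\to V(\Gamma_{j+1})$ with $\operatorname{dist}_{\Gamma_j}(x,\varphi\psi x)\le b$.

For $i\le j$, let $p_{ij}$ be the largest size of a fiber of $\psi^{j-i}\colon V(\Gamma_i)\to V(\Gamma_j)$.

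We widen the levels of a tower using expanders. Bilu & Linial (2006) show that every graph of maximum degree $q$ has a 2-fold cover whose new adjacency eigenvalues are $O(\sqrt{q\log^3q})$ in absolute value. Fix a sufficiently large power of two $q\ge2\Delta$, and start from $K_{q+1}$. We obtain $q$-regular graphs $Z_a$ on
$$\Omega_a=[q+1]\times\{0,1\}^a$$
whose nontrivial eigenvalues are at most $q/10$ in absolute value. Deleting the last bit is a covering map $Z_{a+1}\to Z_a$.

The only topological operation that we use is *capping*. Given a subcomplex $B$ that is a piecewise linear ball of dimension $m\ge2$, attach a new $m$-cell along $\partial B$, called the *lid*. Then attach an $(m+1)$-cell, the *cap*, along the union of $B$ and the lid. Bars denote closures of cells.

**Algorithm 1 (Lifting a Tower).** The input is a tower and integers $0=a_0\le\dots\le a_k$.

1. For $j\ge0$, replace $\Gamma_j$ by the graph on $V(\Gamma_j)\times\Omega_{a_j}$ in which $(x,\alpha)\sim(y,\beta)$ if $x\sim y$ and $\alpha,\beta$ are equal or adjacent in $Z_{a_j}$.
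2. Start from $X_{\rm ring}$, and let $J_x$ be the 2-cell of the ring $x$. For each edge $e=xy$ of $\Gamma_{-1}$, let $T_e$ be a new cap of $\bar J_x\cup\bar J_y$.
3. For $j=0,\dots,k$:
   - For each vertex $x$ at level $j$, let $J_x$ be a new cap of $\bar J_{\varphi(x)}$.
   - For each edge $e=xy$ at level $j$, with $\varphi(e)=e_1\cdots e_m$, let $T_e$ be a new cap of
$$B_e=\bar J_x\cup\bar T_{e_1}\cup\dots\cup\bar T_{e_m}\cup\bar J_y.$$

**Proposition 4.4 (Realization).** *Suppose that $a_{j+1}-a_j\le b'$ for all $j$. Let $M$ be the upper triangular matrix with entries $M_{ij}=(p_{ij}2^{a_i-a_j})^{1/2}$. Applied to a $b$-tower, Algorithm 1 yields a lift $X$ of degree at most $C$ and dimension at most $k+4$ that collapses onto $X_{\rm ring}$. It satisfies*
$$|X|\le C\sum_{j=0}^k2^{a_j}|\Gamma_j|,\qquad \lambda(X)\ge\frac{\lambda(\Gamma_k)}{C\|M\|^2},$$
*where $C=C(\Delta,r,b,b')$ and $\|M\|$ is the operator norm.*

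### 4.3 Two Towers

**Proposition 4.5 (Amplifying Tower).** *For every integer $h\ge0$, there is an $O(1)$-tower with $k\lesssim h+1$ and $\lambda(\Gamma_k)\gtrsim\min\{1,(3/2)^h\lambda(G)\}$.*

**Proposition 4.6 (Contracting Tower).** *There is an $O(1)$-tower with $k=\lfloor\log n\rfloor$, $|\Gamma_k|\le3$ and $p_{ij}\lesssim2^{j-i}$.*

For intuition, suppose that $G$ is one long strip of squares. The contracting tower halves the strip at each level, while Step 1 can double the number of copies. The resulting Hasse diagram resembles a butterfly network whose layers are the dimensions.

> **Takeaway Message 3.** Cells can carry out iterated graph operations at bounded degree, provided that every long connection follows an embedded ladder.

## 5 Discussion and Conclusions

For locally biconnected graphs of bounded degree, we have determined the order of the dimension at which a bounded-degree lift becomes an expander. We have also given a size–gap trade-off that is sharp on grids. The gain uses no change of homotopy type: our lifts collapse onto $X_{\rm ring}$, whose gap is comparable to that of $G$.

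The results have three limitations. First, many of our cells share a node set, and the high-dimensional ones are not polytopes. Non-polytopal cells are unavoidable, because every node of a $d$-polytope has degree at least $d$. Second, the construction makes choices and need not respect the automorphisms of $G$. Third, the constants are large, and we make no claim about trained networks.

It remains to find the best base of the exponential in Theorem 3.1. It would also be useful to obtain expanders with $n\lambda(G)^{-\varepsilon}$ cells in dimension $O(\log(1/\lambda(G)))$.

## Appendix A Related Work

**Oversquashing and lifting.** Black et al. (2023) and Di Giovanni et al. (2023) relate sensitivity to effective resistance and commute time, both of which the spectral gap controls. Deac et al. (2022) and Karhadkar et al. (2023) improve connectivity with new edges. Bodnar et al. (2021) show that a 2-cell shortens communication around its boundary, and Franco et al. (2026) learn which cells to attach. The closest work is Taha et al. (2025), who bound sensitivity on a given complex and compare graphs with their lifts empirically. We know of no earlier construction in which a bounded-degree lift with prescribed 1-skeleton improves the gap by an unbounded factor.

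**Gap amplification.** Improving expansion by a constant factor per round is the principle behind Reingold (2008) and Dinur (2007). Proposition 4.5 uses the derandomized squaring of Rozenman & Vadhan (2005) and the replacement product analyzed by Reingold et al. (2002). Theorem 3.2(b) uses the neighborhood growth argument of Alon & Milman (1985).

**Trees and paths.** Proposition 4.6 combines the heavy paths of Sleator & Tarjan (1983) with a selection rule close to the critical vertices of Gazit et al. (1988). Lemma 4.2(c) plays the role that arc straightening plays in metric geometry (Mackay, 2008). Capping is an elementary expansion in Whitehead's sense. The new step is to realize these graph constructions by embedded cells of bounded degree over a fixed graph.

## Appendix B Proofs

We repeatedly use the following *local comparison*. In a graph $\Gamma$ of degree at most $D$, Cauchy–Schwarz along shortest paths gives
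$$\sum_{\operatorname{dist}(x,y)\le m}(f(x)-f(y))^2\le C(D,m)\,\mathcal E_\Gamma(f).\tag{1}$$
If $\Gamma$ has bounded degree and every vertex is within bounded distance of a set $U$, it follows that
$$\|f\|^2\lesssim\mathcal E_\Gamma(f)+\|f|_U\|^2.\tag{2}$$
If, moreover, $H$ is a bounded-degree multigraph on $U$ whose edges join vertices at bounded distance in $\Gamma$, then
$$\lambda(\Gamma)\gtrsim\lambda(H).\tag{3}$$
To see this, subtract the mean of $f$ on $U$, and use (1), (2) and $\lambda(H)\lesssim1$.

We also use two standard properties of regular complexes: every face relation refines to a chain of facet relations, and every closed cell has a connected 1-skeleton.

### B.1 Proofs for Section 2

*Proof of Lemma 2.3.* For incident cells, $1\le\tilde{\mathbf A}_{\sigma,\tau}\le D$. For distinct cells of equal dimension, $\tilde{\mathbf A}_{\sigma,\tau}$ counts the Hasse paths of length two between them. All other off-diagonal entries vanish. Each Hasse edge lies on at most $2(D-1)$ paths of length two, so these paths contribute at most $4(D-1)\mathcal E_X(f)$. ∎

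*Proof of Remark 2.4.* A 2-cell has at most $D$ edges. Hence the edges of $F$ lie in no cell of dimension at least two, and every cell outside $F$ has all its nodes on one side of the cut. The indicator of the cells whose nodes all lie in $A$ has energy $|F|$ and variance at least $|A|/2$. ∎

*Proof of Remark 2.5.* The $G$-neighbors of $v$ form a clique in $G^2$, and every $G^2$-neighbor of $v$ lies in this clique or is adjacent to it. So any two $G^2$-neighbors of $v$ are joined in $G^2-v$ by a path of length at most three. The gaps are comparable by (1). ∎

### B.2 Proofs for Section 3

*Proof of Theorem 3.1(a).* Choose a node $v_\sigma$ of each cell $\sigma$. The closure of a $j$-cell, $j\ge1$, has at most $D^{j-1}$ edges. Therefore
$$\sigma\prec\tau\quad\Longrightarrow\quad v_\sigma,v_\tau\text{ are joined in }\bar\tau\text{ by a path of at most }D^{\dim\tau-1}\text{ edges}.\tag{4}$$
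Given $f$ on $V$, put $F(\sigma)=f(v_\sigma)$. Each cell has at most $D$ facets, and each edge of $G$ lies in at most $1+D+\dots+D^{d-1}\le D^d$ closed cells. By Cauchy–Schwarz,
$$\mathcal E_X(F)\le D\cdot D^{d-1}\cdot D^d\,\mathcal E_G(f).$$
Since $F$ extends $f$, we have $\operatorname{Var}(F)\ge\operatorname{Var}(f)$. ∎

*Proof of Theorem 3.1(b).* The ring lift has bounded degree, and $\lambda(X_{\rm ring})\gtrsim\lambda(G)$ by (3). This settles the case $n\le\ell$ and the case of bounded $d$.

Otherwise, apply Proposition 4.5 with $h\asymp d$ chosen so that $k+4\le d$. By (T3) and the degree bound, the fibers of $\psi$ have size at most some constant $\beta$. Thus $p_{ij}\le\beta^{j-i}$. Taking $a_j=j\lceil\log(4\beta)\rceil$ gives $M_{ij}\le2^{-(j-i)}$, so $\|M\|\le2$. Proposition 4.4 gives the lift. ∎

*Proof of Theorem 3.2(a).* If $n\le\ell$, take $X_{\rm ring}$. Otherwise, use the tower of Proposition 4.6, for which $|\Gamma_j|\le3p_{jk}\lesssim n2^{-j}$. Set
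$$\varepsilon=\frac{\log s}{\log n},\qquad a_j=\max\{0,\lceil(1+\varepsilon)j+\log\varepsilon\rceil\},\qquad \nu_j=2^{a_j-j}.$$
Then $a_0=0$, the increments of $a_j$ are at most two, and
$$\varepsilon2^{\varepsilon j}\le\nu_j\le2^{-j}+2\varepsilon2^{\varepsilon j}.$$
Proposition 4.4 gives $|X|\lesssim n\sum_j\nu_j\lesssim n2^{\varepsilon k}\le sn$. For $i\le j$,
$$M_{ij}\lesssim(\nu_i/\nu_j)^{1/2}\lesssim\varepsilon^{-1/2}2^{-i/2}2^{-\varepsilon j/2}+2^{-\varepsilon(j-i)/2}.$$
The first term defines a rank-one matrix of norm $O(1/\varepsilon)$. The second, restricted to $i\le j$, has row and column sums $O(1/\varepsilon)$. Hence $\|M\|\lesssim1/\varepsilon$. Since $\lambda(\Gamma_k)\ge1$, we get $\lambda(X)\gtrsim\varepsilon^2$. ∎

*Proof of Theorem 3.2(b).* Let $\delta$ be the Hasse distance between the two node sets. A Hasse path of length $\delta$ starting at a node visits only cells of dimension at most $\delta$. By (4), $n^\eta\le\delta D^{\delta-1}\le(2D)^\delta$, so
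$$\delta\ge\eta\log n/\log(2D).$$

Put $m=\lceil2\sqrt{D/\lambda(X)}\rceil$. Since $\lambda(X)\le2D$, we have $m\le4\sqrt{D/\lambda(X)}$. Suppose that the $m$-neighborhood $U'$ of a nonempty set $U$ contains at most half of the cells. The function $\max\{0,1-\operatorname{dist}(\cdot,U)/m\}$ has energy at most $D|U'|/m^2$ and variance at least $|U|/2$. It follows that $|U'|\ge2|U|$.

With $u=\lceil\log(s/\eta)\rceil$, the $mu$-neighborhoods of the two node sets therefore each contain more than half of the cells. So $\delta\le2mu$, which gives $\lambda(X)\le64Du^2/\delta^2$. ∎

*Proof of Corollary 3.3.* Take $s=2$ in Theorem 3.2(a). Every entry of $(I-L/2D)^t$ is at least $1/|X|-e^{-t\lambda(X)/2D}$, which proves the first claim. For the second, a layer moves information by Hasse distance at most two, and we apply (4). ∎

### B.3 Proofs for Section 4.1

*Proof of Lemma 4.2(a).* First let $A\ne B$ be short rings sharing an edge, and let $R$ be a maximal common path containing it. Follow $B$ from an end of $R$ until it next meets $A$. This gives a path $Q$ with distinct ends on $A$ and no edge or inner node in $A$. Let $A'$ consist of $Q$ and the arc of $A$ between these ends that contains $R$.

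The intersection $A\cap A'$ is that arc. Moreover, $A'$ equals $B$ or shares a longer path with $B$. Repeating the step reaches $B$ in at most $\ell/2$ steps. All cycles encountered lie in $A\cup B$, so they are rings.

For general $A$ and $B$, join an edge of $A$ to an edge of $B$ by a sequence of $O(\delta+1)$ edges in which consecutive edges share a node. Assumption 1 turns this into a sequence of short rings in which consecutive rings share an edge, and the first case applies.

Finally, every node lies on a short ring and $n>\ell$, so there are at least two short rings. Each of them therefore has a neighbor in $\Gamma_{-1}$, and a walk of length zero can be replaced by one of length two. ∎

*Proof of Lemma 4.2(b).* Let the path be $x_0,\dots,x_L$. If $L<5w+2$, use one block and one short ring through $x_0$. Otherwise, for $1\le i<L$, choose a cycle $Y_i$ of length at most $r$ containing $x_{i-1}x_ix_{i+1}$. By tightness,
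$$Y_i\text{ and }Y_j\text{ meet or are joined by an edge}\quad\Longrightarrow\quad|i-j|\le w.\tag{5}$$

**Rails.** For $i=1,\dots,L-1$, we construct two disjoint paths, starting at $x_0$ and $x_1$, each of which meets $Y_i$ exactly in its last node. Their nodes carry nondecreasing labels in $\{1,\dots,i\}$, starting with 1, and a node labeled $j$ lies on $Y_j$.

For $i=1$, take the one-node paths. To pass from $i$ to $i+1$, apply Menger's theorem in the cycle $Y_i$ to extend the two paths disjointly to $\{x_i,x_{i+1}\}$. Label the new nodes $i$, and cut each path at its first node on $Y_{i+1}$. Call the final two paths the *rails*.

By (5), consecutive labels on a rail differ by at most $w$, and the last label is at least $L-1-w$. So both rails have a label in every interval $[h,h+w]\subseteq[1,L-1]$.

**Rungs.** Put $h_p=1+4wp$ for $0\le p\le m$, where $m\ge1$ is maximal subject to $h_m+w\le L-1$. The union of the $Y_i$ with $h_p\le i\le h_p+w$ is connected and meets both rails. A shortest path between the rails in this union is the $p$-th *rung*.

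By (5), the rungs are pairwise disjoint, and the ends of rung $p$ have labels in $[h_p-w,h_p+2w]$. These intervals are disjoint, so the rungs meet both rails in the same order.

Let $C_p$ consist of rungs $p-1$ and $p$ and the rail segments between them. Its nodes lie on at most $7w+1$ cycles $Y_i$, so its length is at most $8wr=\ell/2$. Consecutive cycles intersect in a rung, and the others are disjoint. Take the blocks $\{x_i:h_{p-1}\le i<h_p\}$, adding $x_0$ to the first and the remaining $O(1)$ nodes to the last. ∎

*Proof of Lemma 4.2(c).* Give node $x$ the weight $\mu(x)=2^{\operatorname{dist}(x,W)/w}$. Among walks with the same ends as $W$, take one of least total weight. It is a path $x_0,\dots,x_L$ of weight at most $t+1$, which gives the length and distance bounds.

Suppose that $j-i>w$ and $\operatorname{dist}_G(x_i,x_j)\le r+1=w/4$. The nodes $x_{i+1},\dots,x_{i+w}$ have total weight at least $w\mu(x_i)/2$. The nodes after $x_i$ on a geodesic to $x_j$ have total weight at most $2^{1/4}w\mu(x_i)/4$, which is smaller. This contradicts minimality. ∎

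### B.4 Proofs for Section 4.2

All balls and spheres are piecewise linear. We use three standard facts (Björner et al., 1999, Section 4.7):

- The union of two $m$-balls whose intersection is an $(m-1)$-ball in both boundaries is an $m$-ball.
- The union of two $m$-balls intersecting exactly in their common boundary is an $m$-sphere.
- A cone over a sphere is a ball.

Thus capping preserves regularity and keeps all closed cells balls. It does not change the 1-skeleton. The lid is a free facet of the cap, so an elementary collapse undoes the operation.

*Proof of Proposition 4.4.* Constants in this proof may also depend on $b$ and $b'$.

**The widened graphs.** Put $\varphi(x,\alpha)=(\varphi x,\alpha')$, where $\alpha'$ is the truncation of $\alpha$ to the previous level. If $\varphi(xy)$ visits $z_0,\dots,z_m$, assign to the edge $(x,\alpha)(y,\beta)$ the walk
$$(z_0,\alpha'),(z_1,\beta'),\dots,(z_m,\beta').$$
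At level 0, forget the second coordinate. Degrees and fibers stay bounded and traces are unchanged, so (T1) and (T2) hold with a larger constant. The next two steps concern the widened graphs.

**Every capped set is a ball.** In Step 2, two discs meet in a boundary arc. In Step 3, $\bar J_{\varphi(x)}$ is a closed cell. It remains to treat $B_e$, which we do by induction on the level $j$. At level $j$, the cell $J_x$ has dimension $j+3$, and $T_{xy}$ has dimension $j+4$ and has $J_x,J_y$ among its facets.

Say that $J_x$ and its lid, if any, *belong* to $x$, and that $T_e$ and its lid belong to $e$. By induction, $\bar T_e$ consists of

- the cells belonging to the vertices and edges of the walks $e,\varphi(e),\varphi^2(e),\dots$, and
- the nodes and edges of the rings in the trace of $e$.

Likewise, $\bar J_x$ consists of the cells belonging to $x,\varphi x,\dots$ and the nodes and edges of the ring of $x$.

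Write $\varphi(e)=z_0e_1z_1\cdots e_mz_m$. The trace of $e$ has no repeated ring, so every iterate of $e$ under $\varphi$ is a path. At each level, the images of $e_1\cdots e_i$ and of $e_{i+1}$ therefore share only the image of $z_i$. In addition, rings of the trace on opposite sides of the ring of $z_i$ are disjoint. Consequently,
$$(\bar T_{e_1}\cup\dots\cup\bar T_{e_i})\cap\bar T_{e_{i+1}}=\bar J_{z_i}.$$
The cell $J_{z_i}$ is a facet of exactly one of $T_{e_1},\dots,T_{e_i}$, so it lies in the boundary of their union. By induction on $i$, the union of all the $\bar T_{e_i}$ is a ball. The closed cells $\bar J_x$ and $\bar J_y$ are then glued along the distinct boundary facets $\bar J_{z_0}$ and $\bar J_{z_m}$. Hence $B_e$ is a ball.

It follows that $X$ is a lift of dimension at most $k+4$. Undoing the cappings in reverse order collapses it onto $X_{\rm ring}$.

**The degree is bounded.** Call the cells $J_x$ and $T_e$ *principal*. Every capped ball has $O(1)$ top cells, all principal. Hence principal cells have $O(1)$ facets. So do lids, whose facets are facets of the top cells of the capped ball.

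By the bounds on degrees, fibers and walk lengths, every principal cell is a top cell of $O(1)$ capped balls. Every cell therefore has $O(1)$ principal cofacets. (For an edge of $G$, these are its rings.) A cell acquires a lid as a cofacet only when one of its principal cofacets is a top cell of the capped ball. This also happens $O(1)$ times. Finally, a node has at most $\Delta$ cofacets.

By (T3), every cell is within bounded Hasse distance of some $J_{(x,\alpha)}$ at a level $j\ge0$. Together with the degree bound, this gives the bound on $|X|$.

**The gap.** Let $f$ be a function on the cells, and put $f_j(x,\alpha)=f(J_{(x,\alpha)})$ for $x\in\Gamma_j$. Subtract a constant so that $f_k$ has mean zero.

For a function $g$ on level $j+1$, let $(A_jg)(x,\alpha)$ be the average of $g(\psi x,\beta)$ over the extensions $\beta\in\Omega_{a_{j+1}}$ of $\alpha$. Define
$$g_j=f_j-A_jf_{j+1}\quad(j<k),\qquad g_k=f_k.$$
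By (T3), the cells $J_{(x,\alpha)}$ and $J_{(\psi x,\beta)}$ are at Hasse distance at most $2b+1$. So (1) gives $\sum_{j<k}\|g_j\|^2\lesssim\mathcal E_X(f)$.

Adjacent vertices of the Cartesian product $\Gamma_k\square Z_{a_k}$ give cells at Hasse distance at most four. This product has gap at least $\min\{\lambda(\Gamma_k),0.9q\}\gtrsim\lambda(\Gamma_k)$. Hence $\|g_k\|^2\lesssim\mathcal E_X(f)/\lambda(\Gamma_k)$.

The nonnegative matrix $A_i\cdots A_{j-1}$ has row sums one and column sums at most $p_{ij}2^{a_i-a_j}$. Its norm is thus at most $M_{ij}$. Since $f_i=\sum_{j\ge i}A_i\cdots A_{j-1}g_j$, we obtain
$$\sum_i\|f_i\|^2\le\|M\|^2\sum_j\|g_j\|^2\lesssim\frac{\|M\|^2}{\lambda(\Gamma_k)}\,\mathcal E_X(f).$$
By (2) and $\|M\|\ge1$, the same bound holds for $\|f\|^2\ge\operatorname{Var}(f)$. ∎

### B.5 Proofs for Section 4.3

*Proof of Proposition 4.5.* A concatenation of ladders need not be a ladder. We therefore choose all long connections first, and build the tower afterwards.

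**Step 1: permutations.** Partition $E$ into $q+1$ matchings, some possibly empty. Regard them as involutions $\pi_\alpha$ of $V$, indexed by $\alpha\in\Omega_0$. For a family of permutations with matrices $\Pi_\alpha$, let $P$ be their average, and let $1-\gamma$ be the norm of $P$ on mean-zero functions. Initially $P=I-L_G/(q+1)$, where $L_G$ is the Laplacian of $G$. As $\|L_G\|\le2\Delta$, we have $\gamma=\lambda(G)/(q+1)$.

Given a family indexed by $\Omega_a$, form the products $\pi_\beta\pi_\alpha$ over all ordered adjacent pairs in $Z_a$. Index them by $\Omega_{a+\log q}$. The normalized adjacency matrix of $Z_a$ equals $0.9U+0.1N$, where $U$ is uniform averaging and $\|N\|\le1$. The new average is therefore
$$0.9P^2+\frac{0.1}{|\Omega_a|}\sum_{\alpha,\beta}N_{\beta\alpha}\Pi_\beta\Pi_\alpha,$$
and the second term has norm at most $0.1$. Thus
$$\gamma_{\rm new}\ge0.9\gamma(2-\gamma)\ge\min\{1/2,\,3\gamma/2\}.$$

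After $h$ rounds, we have permutations indexed by $\Omega_a$, where $a=h\log q$, with
$$\gamma\gtrsim\min\{1,(3/2)^h\lambda(G)\}.$$
Each $\pi_\alpha$ is a product of $t=2^h$ initial involutions. This defines a walk of length at most $t$ from each $v$ to $\pi_\alpha v$. For fixed $\alpha$, every node lies on at most $t+1$ of these walks.

**Step 2: the target graph.** Let $H$ be the multigraph on $V\times\Omega_a$ with two kinds of edges:

- *long edges* $(v,\alpha)(\pi_\alpha v,\alpha)$, for $\pi_\alpha v\ne v$;
- *cloud edges* $(v,\alpha)(v,\beta)$, for $\alpha\sim\beta$ in $Z_a$.

Its degree is at most $q+2$. Write a mean-zero function on $H$ as $f=\bar f+f^\perp$, where $\bar f(v)$ is its average over $\alpha$. The cloud edges give $\|f^\perp\|^2\lesssim\mathcal E_H(f)$. The long edges give
$$2\gamma|\Omega_a|\sum_v\bar f(v)^2\le\sum_{v,\alpha}(\bar f(v)-\bar f(\pi_\alpha v))^2\le3\mathcal E_H(f)+6\|f^\perp\|^2.$$
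Hence $\lambda(H)\gtrsim\gamma$.

**Step 3: routes.** For each node $v$, fix a short ring $R_v$ through $v$ and a neighbor $R_v'$ of it in $\Gamma_{-1}$. Give each cloud edge at $v$ the route $R_v,R'_v,R_v$.

For a long edge, apply Lemma 4.2(c) to its walk, and then parts (b) and (a). This gives a route in $\Gamma_{-1}$ from $R_v$ to $R_{\pi_\alpha v}$. It consists of a ladder of at most $t+1$ rings between two walks of bounded positive length. Every ring occurs $O(1)$ times on the route, and the route stays within distance $O(h+1)$ of the original walk.

For fixed $\alpha$, each long route therefore shares a ring with at most $(t+1)^2\Delta^{O(h+1)}$ others. Color these routes with strings $\chi\in\{0,1\}^{a'}$, where $a'=O(h+1)$, so that routes sharing a ring get different colors. Subdivide each edge of $H$ according to its route, and call the result $H'$. Each vertex of $H'$ carries a ring.

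**Step 4: separating the routes.** Let $\alpha|_j$ denote truncation to $\Omega_j$, leaving shorter words unchanged. For $0\le j\le a+a'$, let $\Gamma_j$ be the simple quotient of $H'$ that identifies vertices of the same type and the same key:

| Type of vertex | Key |
|---|---|
| Original vertex $(v,\alpha)$ | $(v,\alpha\vert_j)$ |
| Midpoint of a cloud edge $(v,\alpha)(v,\beta)$ | $(v,\{\alpha\vert_j,\beta\vert_j\})$ |
| Inner vertex with ring $C$ on a long route with index $\alpha$ and color $\chi$ | $(C,(\alpha\chi)\vert_j)$ |

Identified vertices carry the same ring, so there are no loops. We check that the degrees are bounded.

- A midpoint class has two neighbors.
- An original class has at most $q$ midpoint neighbors, because truncation is a covering map. For $j\le a$, its other neighbors have the same word and an adjacent ring. For $j>a$, it is a single vertex of $H'$.
- The neighbors of an inner class carry adjacent rings, and its word determines theirs. Each ring equals $R_v$ for $O(1)$ nodes $v$.

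Each class splits into at most four classes at the next level. At level 0, there are $O(1)$ classes over each ring. At level $a+a'$, the coloring ensures that every class has $O(1)$ vertices, so we may take $H'$ as the next level.

On these levels, let $\varphi$ be the natural map, and let $\psi$ choose any preimage. Every trace is a single edge of $\Gamma_{-1}$, hence a ladder. The rings $R_v$ give the first condition of (T3).

**Step 5: contracting the routes.** In the ladder part of each long route, suppress every second inner vertex. Repeat until each such part has at most one edge. This gives $O(h+1)$ further levels. Here $\varphi$ is inclusion on vertices and sends each edge to a path of length at most two. The map $\psi$ fixes the retained vertices and sends a suppressed vertex to a neighbor. All new traces are subpaths of ladders.

The last graph $\Gamma_k$ subdivides each edge of $H$ a bounded number of times. By (3), $\lambda(\Gamma_k)\gtrsim\lambda(H)\gtrsim\gamma$. ∎

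*Proof of Proposition 4.6.* Take a breadth-first search tree of $G$, and let $\omega(v)$ be the number of nodes in the subtree at $v$. Continuing from each node to a child of largest $\omega$ partitions $V$ into descending *heavy paths*. These are geodesics, hence tight. Let $\omega(P)$ be the value of $\omega$ at the top of $P$. If $P'$ hangs from a node of $P$, then
$$\omega(P)>2\omega(P').\tag{6}$$

**The first level.** Apply Lemma 4.2(b) to each heavy path. The tree $\Gamma_0$ has one vertex for each block, carrying the corresponding ring, and consecutive blocks of a heavy path are adjacent.

If $P'$ hangs from a node in block $x$, join $x$ to the top block of $P'$ by a new path, its *connector*. The connector follows a bounded walk given by Lemma 4.2(a). For the root path, the connector is one additional vertex above the top block, carrying an adjacent ring. This vertex is the root of $\Gamma_0$.

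The degrees of $\Gamma_0$ are bounded. Each ring is carried only by vertices associated with nearby blocks, of which there are $O(1)$. Every node is close to the ring of its block.

For a block $x$, let $U_x$ consist of its nodes and all subtrees that hang from it off its heavy path. Let $u$ be its first node and $u'$ the first node of the next block, with $\omega(u')=0$ if there is none. Put
$$I_x=(\omega(u'),\omega(u)].$$
This interval has length $|U_x|$. The intervals along $P$ partition $(0,\omega(P)]$.

**The later levels.** Call $P$ *alive* at level $j$ if $\omega(P)\ge2^j$. For each alive path, $\Gamma_j$ retains

- its top block,
- the added vertices of its connector, and
- each of its blocks $x$ for which $I_x$ contains a multiple of $2^j$.

Join each retained vertex other than the root to its nearest retained proper ancestor. The vertex sets are nested, and for $j=0$ we recover $\Gamma_0$.

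If an alive path hangs from $x$, then $|U_x|\ge2^j$, so $x$ is retained. Hence every edge of $\Gamma_j$ is a connector edge or a stretch of one ladder. This gives (T2) and the degree bound. Let $\varphi$ be inclusion on vertices, sending each edge to the path that it replaces. Let $\psi$ send a vertex to its nearest ancestor in the next level, possibly itself.

On a path alive at level $j+1$, two consecutive blocks of $\Gamma_j$ cannot both disappear. Otherwise their intervals would contain consecutive multiples of $2^j$, one of which is a multiple of $2^{j+1}$. A path that is alive at level $j$ but not at level $j+1\le k$ has at most two retained blocks. By (6), it hangs from a path that remains alive. So edges map to paths of length at most two, and $\psi$ moves vertices a bounded distance. This proves (T1) and (T3).

At level $k=\lfloor\log n\rfloor$, only the root path is alive. Thus $\Gamma_k$ is a path with two or three vertices.

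**The fibers.** Fix $i\le j$ and $y\in\Gamma_j$. Let $F$ be the set of vertices of $\Gamma_0$ whose nearest ancestor in $\Gamma_j$, possibly themselves, is $y$. We must show that $|F\cap V(\Gamma_i)|\lesssim2^{j-i}$.

If $y$ is a connector vertex, then $F=\{y\}$. Otherwise, $F$ consists of $y$, the run of unretained blocks following it, and the subtrees hanging from these blocks that are not alive at level $j$. The intervals of the run contain no multiple of $2^j$, so their total length is less than $2^j$. Only $O(1)$ subtrees hang from $y$. Hence the blocks in $F$ contain $N=O(2^j)$ nodes in total.

By (6), heavy paths with $2^h\le\omega(P)<2^{h+1}$ have disjoint subtrees. The number of paths inside $F$, other than that of $y$, that are alive at level $i$ is therefore at most
$$\sum_{h\ge i}N2^{-h}\lesssim2^{j-i}.$$
Their top blocks, their connectors and the blocks from which they hang contribute $O(2^{j-i})$ vertices.

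Remove these vertices and $y$. The remaining blocks of $F$ on paths alive at level $i$ form $O(2^{j-i})$ runs. No path alive at level $i$ hangs from them, so their sets $U_x$ are pairwise disjoint and have total size at most $N$. A run contains at most $1+2^{-i}\sum_x|U_x|$ vertices of $\Gamma_i$, where the sum is over its blocks. Summing over the runs gives $O(2^{j-i})$, as required. ∎
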